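# The Cost of Permanently Subverting a 1-NN Classifier on Locally Uniform Data Falls as the Square Root of Intrinsic Dimensionality

Claude

*Autonomous unpublished manuscript*

***Abstract*—Amsaleg et al. showed that in local intrinsic dimension $d$, a relative perturbation of about $(\ln k)/d$ turns a $k$-nearest neighbor into a 1-nearest neighbor, in terms of expected rank. Their perturbed point depends on the size $n$ of the training set. We determine, up to absolute constants, the mean cost of one perturbation that keeps working while an i.i.d. training set grows from $n$ to $e^Tn$ points, for every $T\in[0,\infty]$. The result concerns the Euclidean 1-NN classifier as $n\to\infty$. It assumes a continuous positive $d$-dimensional density near the test point, and a target class whose probability is continuous and equal to $1/k$ at that point, with $2\le k\le d$. The attacker knows the whole training sequence. In high dimension, the rate $(\ln k)/d$ survives only while the data grow by a factor polynomial in $k$. The cost then rises, and levels off at order $\sqrt{k/d}$. A perturbation of this order is necessary and sufficient to fool the classifier at every later sample size.**

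## I. Introduction

Small changes to an input can alter the decision of a classifier. Amsaleg et al. [1] linked this effect to local intrinsic dimensionality (LID). In their model, a test point of LID $d$ is moved straight toward a location of expected rank $k$. For large samples, covering a proportion of about $1-k^{-1/d}\approx(\ln k)/d$ of the distance brings the expected rank down to 1. They conclude that vulnerability is unavoidable as data grow in size and in dimension.

Their theorem, like its later refinements [2], [3], supplies a different perturbed point for each sample size. New training points may therefore repair any particular adversarial example. This paper asks whether the theorem can be strengthened so that one perturbed point serves for a whole range of sample sizes, or for all of them.

Suppose that the data have a continuous positive density in $\mathbb R^d$ near the test point. Suppose also that the probability of the target class is continuous and equal to $1/k$ there, with $2\le k\le d$. The nearest sample of that class then has expected rank $k$ in the large-sample limit. Let $\delta$ be the least relative perturbation that fools the Euclidean 1-NN classifier at every sample size from $n$ to $e^Tn$. We prove that as $n\to\infty$, up to absolute constant factors,

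$$
\mathbb E\,\delta\ \asymp\ \Phi(k,d,T)\triangleq
\begin{cases}
\dfrac1d\sqrt{(\ln k)(\ln k+T)}, & 0\le T\le d,\\[2mm]
\dfrac1d\sqrt{T\ln(ekd/T)}, & d<T\le kd,\\[2mm]
\sqrt{k/d}, & kd<T\le\infty .
\end{cases}\tag{1}
$$

The lower bound limits any strengthening of [1]. It covers perturbations in every direction, chosen with knowledge of all future data. Permanence changes the dependence on dimension from $1/d$ to $1/\sqrt d$, and the dependence on rank from $\ln k$ to $\sqrt k$. The upper bound shows that when $d$ is much larger than $k$, points that remain in the target class forever nevertheless lie very close to the test point. It is an existence result, and the points it provides depend on the future data.

Section II reviews earlier work and fixes the model. Section III proves (1), which is stated formally as Theorem 8. Section IV draws some consequences, and Section V discusses the limits of the result.

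## II. Background

### A. Adversarial perturbation

The analysis of [1] was extended in [2] to promotion and demotion in retrieval. Furon [3] replaced expected ranks by observed ranks. He showed that the relative displacement needed to bring the $k$-th neighbor to the distance of the first converges in law to $1-B^{1/d}$, where $B\sim\mathrm{Beta}(1,k-1)$. Wang, Jha and Chaudhuri [4] showed, under continuity assumptions, that nearest-neighbor rules with a fixed number of neighbors have vanishing robustness radius where the classes overlap. For a given data set, the least perturbation against 1-NN can be computed by quadratic programming [5].

Each of these works attacks one sample size at a time. A remark following Theorem 3 of [1] can be applied to a range of sizes, by moving until the target has expected rank 1 in the largest sample. This costs $1-(ke^T)^{-1/d}$, which approaches the whole distance to the target once $T\gg d$. We know of no earlier bound, upper or lower, designed for a range of sample sizes.

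Let $X_1,X_2,\dots\in\mathbb R^d$ be i.i.d. labeled samples. Those in the target class are *targets*, and the others are *rivals*. For a test point $x$, let $F_x$ be the distribution function of the Euclidean distance $|X_1-x|$, and let $\rho_n$ satisfy $F_x(\rho_n)=1/n$.

*Definition 1:* For $T\in[0,\infty]$, consider the points $y$ that the 1-NN classifier trained on $X_1,\dots,X_N$ assigns to the target class for every integer $N$ with $n\le N\le e^Tn$. The *cost* $\delta_n(T)$ is the infimum of $|y-x|/\rho_n$ over these points, capped at 1.

In [1], perturbations are measured relative to the distance of expected rank $k$. For $k\le d$, this differs from $\rho_n$ asymptotically by the factor $k^{1/d}<1.5$.

A point is *captured* if at least one of its nearest samples is a target, and *strictly captured* if all of them are. We prove lower bounds for capture and upper bounds for strict capture, so the tie-breaking rule does not matter.

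### B. Intrinsic dimensionality

The LID at $x$ is $\lim_{r\to0^+}rF_x'(r)/F_x(r)$ [6]. We work under the following assumption of local uniformity.

**(A)** The samples have a density $f$ that is continuous and positive near $x$. The probability $\eta(z)$ that a sample at $z$ is a target is continuous at $x$.

Under (A), the LID at $x$ equals $d$. The Gaussian data in the experiments of [1] have such a density everywhere. Our results also hold when $\mathbb R^d$ is an affine subspace of a larger Euclidean space. Indeed, projecting $y$ onto the subspace preserves its neighbor ranking and does not increase $|y-x|$.

### C. Probabilistic tools

We use the multivariate Mecke equation [7]. For a Poisson process $\Pi$ of intensity $\nu$ and a measurable $F\ge0$, it states that

$$\mathbb E\sum_{\xi_1,\dots,\xi_m\in\Pi\ \text{distinct}}F\big(\xi_1,\dots,\xi_m;\Pi\setminus\{\xi_1,\dots,\xi_m\}\big)=\int\mathbb E F(\xi_1,\dots,\xi_m;\Pi)\,d\nu^m .$$

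Several ideas are borrowed, although we prove the forms that we need. Lemma 3 bounds a maximum by Gaussian averaging, as in the PAC-Bayesian method [8]. The thinning argument in Lemma 4 is that of Clarkson and Shor [9]. Lemma 6 follows Otto and Villani [10] in controlling displacement by entropy dissipation; see [11] for the stationary setting. Lemma 7 uses products of independent mean-one weights, as in Kahane's treatment of random coverings [12]. The main work is to keep the losses uniform in $d$, $k$ and $T$.

## III. Lasting perturbation theorem

Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

### A. Perturbation and distribution

Normalize volume on $\mathbb R^d$ so that a ball of radius $r$ has volume $r^d$. The *Poisson model* is a unit-intensity Poisson process of pairs $(z,t)\in\mathbb R^d\times(0,\infty)$, where $t$ is the arrival time of the point $z$. Each point is independently a target with probability $p$. The model is invariant under translations of $z$, and under the scalings $(z,t)\mapsto(a^{1/d}z,t/a)$.

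Let $\Delta_p(T)$ be the infimum of $|y|$ over the points $y$ that are captured at all times in $[1,e^T]$. Define $\Delta_p^+(T)$ in the same way with strict capture.

*Lemma 1:* Assume (A), let $p=\eta(x)\in(0,1/2]$, and fix $T\in[0,\infty]$. There are couplings under which, with probability tending to 1 as $n\to\infty$,

$$\min\{1,\tfrac12\Delta_{1.1p}(T)\}\le\delta_n(T)\le2\Delta^+_{0.9p}(T).$$

*Proof:* Let the samples arrive at the times of an independent unit-rate Poisson process. Replacing the sample sizes $[n,e^Tn]$ by the times $[n,e^Tn]$ moves each finite endpoint by $O(\sqrt n)$ indices in probability. With probability tending to 1, no sample with one of these indices lies in the ball about $x$ of probability $n^{-2/3}$. Also with probability tending to 1, that ball contains the nearest neighbors of every $y\in B(x,\rho_n)$ at all sample sizes above $n/2$. On these events the replacement leaves $\delta_n(T)$ unchanged.

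Targets and rivals now form independent Poisson processes with intensities $f\eta$ and $f(1-\eta)$. On some fixed ball about $x$,

$$0.9p\le\frac{f\eta}{f(x)}\le1.1p,\qquad 1-1.1p\le\frac{f(1-\eta)}{f(x)}\le1-0.9p .$$

Adding targets and deleting rivals preserves both kinds of capture. By thinning, the process on this ball can therefore be placed between homogeneous processes of intensity $f(x)$ with target probabilities $0.9p$ and $1.1p$. With probability tending to 1, all three processes have a target within distance $\sqrt{\rho_n}$ of $x$ at time $n$. Points outside the fixed ball are then irrelevant.

Finally, rescale time by $n$, and rescale space by the length that gives the homogeneous processes unit intensity. That length is $(1+o(1))\rho_n$. □

In Lemmas 2–7 we work in the Poisson model, with

$$d\ge2,\qquad \frac1{2d}\le p\le0.55,\qquad \lambda\triangleq\ln(1/p)\in[1/2,\,d].$$

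Set $\tau=\min\{\max\{T/d,1\},1/p\}$, and define

$$L=\ln\frac{e}{p\tau},\qquad M=\tau L,\qquad V=\min\{\lambda+T,\,d\},\qquad \Psi=\frac{\sqrt{MV}}{d}.\tag{2}$$

The quantity $M$ increases with $\tau\in[1,1/p]$. Hence

$$1\le L\le1+\lambda\le M\le1/p\le2d .$$

### B. A lower bound for short horizons

Over a short horizon, the perturbation must close many distance gaps, and these lie in nearly orthogonal directions.

*Lemma 2:* If $T\le d$, then $\Delta_p(T)\ge c\Psi$ with probability at least $1/60$.

*Proof:* Let $m=1+\lfloor T/\lambda\rfloor$. Call $i\in\{0,\dots,m-1\}$ *good* if both of the following hold:

1) A rival $w$ with $|w|^d\le e^{-i\lambda}$ arrives during $(e^{(i-1)\lambda},e^{i\lambda}]$. Let $w_i$ be the first such rival.
2) No target $z$ with $|z|^d\le e^{-(i-1)\lambda}$ arrives by time $e^{i\lambda}$.

Each index is good with probability $(1-e^{-(1-p)^2})e^{-1}>1/15$. So with probability at least $1/30$, at least $m/30$ indices are good.

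Let $\mathcal V$ consist of the points $w_i$ and of all targets that arrive by time $e^T$. Give each $w_i$ the weight $\omega(w_i)=0$. Give a target $z$ with arrival time $t$ the weight $\omega(z)=\ln^+(|z|^d\max\{t,1\})$. Direct integration yields

$$\mathbb E\sum_{v\in\mathcal V}e^{-2\omega(v)}\le2p(1+T)+m\le5d .$$

Write $\hat v=v/|v|$, and consider the convex function

$$Q(u)=\sum_{v\in\mathcal V}\big(d\langle u,\hat v\rangle^2-32\,\omega(v)\big)_+ .$$

Condition on all norms, arrival times and labels. The directions $\hat v$ are then independent and uniform. For a unit vector $u$, the even moments of $\sqrt d\langle u,\hat v\rangle$ are at most those of a standard Gaussian, so $\mathbb E e^{d\langle u,\hat v\rangle^2/4}\le\sqrt2$. The conditional mean of $e^{Q(2u)/16}$ is therefore at most $\prod_v(1+\sqrt2e^{-2\omega(v)})$.

The unit ball lies in the convex hull of $2\mathcal N$, where $\mathcal N$ is a $1/2$-net of the sphere with at most $5^d$ points. Convexity and Jensen's inequality give

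$$\mathbb E\sup_{|u|\le1}Q(u)\le16\,(d\ln5+5\sqrt2\,d)\le140d .$$

By Markov's inequality, with probability at least $1/60$ there are at least $m/30$ good indices and $\sup_{|u|\le 1} Q(u)\le8400d$. Assume this event.

Let $y$ be captured throughout $[1,e^T]$. For each good $i$, choose a target nearest to $y$ at time $e^{i\lambda}$. Suppose that the target $z$ is chosen $q$ times, the last time at index $i$, and put $\ell_z=\ln(|z|^de^{i\lambda})$. Condition 2, applied at the first index where $z$ is chosen, gives $\ell_z\ge q\lambda$. We also have $\ell_z\ge\omega(z)$.

The inequality $|y-z|\le|y-w_i|$ reads $2\langle y,z-w_i\rangle\ge|z|^2-|w_i|^2$. Dividing by $2|z|$ and using $i\lambda\le d$, we obtain

$$|\langle y,\hat z\rangle|+|\langle y,\hat w_i\rangle|\ge\frac{|z|-|w_i|}2\ge\frac{e^{-i\lambda/d}(e^{\ell_z/d}-1)}2\ge\frac{\ell_z}{2ed}.$$

Square this and sum over the distinct chosen targets. The associated rivals are distinct as well. With $S=\sum_z\ell_z$, the bound on $Q(y/|y|)$ gives

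$$\frac{\lambda S}{60d^2}\le\sum_z\frac{\ell_z^2}{8e^2d^2}\le\frac{|y|^2}{d}\,(8400d+32S).$$

Thus $|y|^2\ge c\lambda\min\{S,d\}/d^2$. Since $S\ge\lambda m/30\ge(\lambda+T)/60$ and $M=1+\lambda\le3\lambda$, the claim follows. □

### C. A lower bound for long horizons

For long horizons we count the possible histories of nearest neighbors. Maximizing over $y$ must cost only a small constant factor for each neighbor in a history. The next lemma ensures this.

*Lemma 3:* For $a_1,\dots,a_m>0$ and $\delta>0$,

$$\int\max_{|y|\le\delta}e^{-\sum_ia_i|y-z_i|^d}\,dz_1\cdots dz_m\le\Big[e\Big(1+22\delta^2\sum_ia_i^{2/d}\Big)\Big]^{d/2}\prod_i\frac{1.1}{a_i}.$$

*Proof:* Let $g(z)=11\ln(1+|z|^d/11)$. Then $g(z)\le|z|^d$ and $\int e^{-g}dz=1.1$. By concavity of the logarithm, the Laplacian of $g$ satisfies

$$\nabla^2g(z)\le\frac{2d(d-1)|z|^{d-2}}{1+|z|^d/11}\le22d^2 .$$

Define

$$\psi(y)=\sum_ig\big(a_i^{1/d}(y-z_i)\big)+\frac{d|y|^2}{2\delta^2},\qquad A=22\sum_ia_i^{2/d}+\delta^{-2},$$

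so that $\nabla^2\psi\le d^2A$. Let $\xi$ be a standard Gaussian vector, and let $\sigma^2=1/(dA)$. For $|y|\le\delta$, the heat equation gives

$$\mathbb E\psi(y+\sigma\xi)\le\psi(y)+\frac d2\le\sum_ia_i|y-z_i|^d+d .$$

The vector $y+\sigma\xi$ has differential entropy $\frac d2\ln(2\pi e\sigma^2)$. By Jensen's inequality, for every $|y|\le\delta$,

$$\int e^{-\psi}\,d\mathrm{Leb}\ \ge\ (2\pi e\sigma^2)^{d/2}e^{-d}\,e^{-\sum_ia_i|y-z_i|^d}.$$

Maximize over $y$, and integrate over the $z_i$. The left side integrates to $(2\pi\delta^2/d)^{d/2}\prod_i(1.1/a_i)$. Rearranging gives the bound $(e\delta^2A)^{d/2}\prod_i(1.1/a_i)$. □

We inspect the classifier only at the times $10^t$, for integers $t\ge0$. A *pattern* is a sequence of integers $0=t_0<t_1<\dots<t_m=J$. For $i\ge2$, put

$$I_i=(10^{t_{i-1}-1},10^{t_{i-1}}],\qquad I_i'=(10^{t_{i-1}-1},10^{t_i-1}].$$

Define $I_1$ and $I_1'$ in the same way, but with left endpoint 0. A point $y$ *follows* the pattern if there are targets $z_1,\dots,z_m$ such that $z_i$ arrives during $I_i$ and is a nearest point to $y$ at each time $10^t$ with $t_{i-1}\le t<t_i$.

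*Lemma 4:* The probability that some $y$ with $|y|\le\delta$ follows a given pattern is at most

$$17^d\,10^{-J}\,(12.5p)^m\Big(1+22\delta^2\sum_{i=1}^m10^{2t_i/d}\Big)^{d/2}.$$

*Proof:* Fix locations $z_1,\dots,z_m$. Each point $w$ of the process that arrives during $I_i'$ and satisfies $|w|\le|z_i|+2\delta$ defines the half-space $\{y:|y-z_i|\le|y-w|\}$. These half-spaces form a finite Poisson family $\mathcal H$. For $|y|\le\delta$, the number of them that exclude $y$ has mean $\sum_i|I_i'|\,|y-z_i|^d$.

Let $E$ be the event that $\bigcap\mathcal H$ meets the ball $|y|\le\delta$. On $E$, let $y^*$ be the point of least norm in $\bigcap\mathcal H$. By the Karush–Kuhn–Tucker conditions and Carathéodory's theorem for cones, some subfamily of at most $d$ half-spaces has the same point of least norm.

Form $\mathcal H'$ by keeping each half-space independently with probability $1/10$. Given $E$, this subfamily is kept with probability at least $10^{-d}$. In that case the least-norm point of $\bigcap\mathcal H'$ is $y^*$, which lies in the ball and is excluded by no member of $\mathcal H\setminus\mathcal H'$. Since $\mathcal H\setminus\mathcal H'$ is independent of $\mathcal H'$,

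$$10^{-d}\,\mathbb P(E)\le\max_{|y|\le\delta}\exp\Big(-0.9\sum_i|I_i'|\,|y-z_i|^d\Big).$$

By the Mecke equation, the probability in the statement is at most $\prod_i(p|I_i|)\int\mathbb P(E)\,dz_1\cdots dz_m$. Apply Lemma 3 with $a_i=0.9|I_i'|\le10^{t_i}$. The claim follows from $|I_i|/|I_i'|\le10^{1-(t_i-t_{i-1})}$, $\;1.1/0.9<1.25$ and $10\sqrt e<17$. □

Summing this bound over all patterns of one length loses too much. Instead, we stop each history at a time when its recent changes of neighbor are few.

*Lemma 5:* Let $\tau$ be any number in $[1,1/p]$, and define $L$ and $M$ from it as in (2). If $T\ge150\tau d$, then

$$\mathbb P\big(\Delta_p(T)\le c\sqrt{M/d}\,\big)\le e^{-d}.$$

*Proof:* Put $W=30d$, $\;D=104W/M\ge1$ and $\delta^2=10^{-60}/(66D)$. Note that $\delta^2$ is an absolute constant times $M/d$.

Suppose that some $y$ with $|y|\le\delta$ is captured throughout $[1,e^T]$. Choose a nearest target at time 1. At each later time $10^t$, keep the current target if it is still nearest. Otherwise choose a new nearest target, and call $t$ a *switch*. The new target is strictly closer than the old one, so it arrived after time $10^{t-1}$. For any $J$ within the horizon, $y$ therefore follows the pattern made up of $0$, the switches below $J$, and $J$.

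Let $m_l$ count the switches in the block $[(l-1)W,lW)$, and put

$$N_l=\sum_{j\le l}m_j,\qquad Y_l=\sum_{j\le l}2^{j-l}m_j .$$

Stop at the first $l\ge1$ for which

$$Y_l\le2D\exp\big(N_l/(\tau D)\big).\tag{3}$$

*The rule stops within the horizon.* Let $U_l=\sum_{j\le l}Y_j/(2\tau D)$, so that $U_0=0$ and $U_l\le N_l/(\tau D)$. If (3) fails at $l$, then $U_l-U_{l-1}>e^{U_l}/\tau$, and hence

$$e^{-U_{l-1}}-e^{-U_l}\ge e^{-U_l}(U_l-U_{l-1})>1/\tau .$$

The left sides sum to at most 1, so the rule stops at some $l\le\lceil\tau\rceil$. This is within the horizon, because $\lceil\tau\rceil W\ln10\le150\tau d$. Each failure increases $U$ by more than $1/\tau$, so at the stopping index

$$N_{l-1}\ge(l-1)D.\tag{4}$$

*One stopped pattern.* Take $J=lW$, so that the pattern has $m=N_l+1$. Since $10^{2W/d}=10^{60}\ge2$, inequality (3) gives

$$22\delta^2\sum_i10^{2t_i/d}\le22\delta^2\,10^{2J/d}(1+Y_l)\le10^{2(J-W)/d}\exp\big(N_l/(\tau D)\big).$$

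The right side is at least 1, and $d/(2\tau D)\le L/100$. By Lemma 4, the probability that some $|y|\le\delta$ follows this pattern is at most

$$7\cdot25^d\,10^{-W}q^{N_l},\qquad\text{where } q=12.5\,p\,e^{L/100}.$$

*All stopped patterns.* From $L\le\ln(e/p)$ and $p\le0.55$, we get $q\le7$. Summing $q^{m_l}$ over the possible sets of switches in the last block gives at most $(1+q)^W\le8^W$.

From $p=e^{1-L}/\tau$ and $L\ge1$, we get $qe^{L/4}\le25/\tau$. Also $DL/4=26W/\tau$. By (4), summing $q^{N_{l-1}}$ over the possible sets of switches in the earlier blocks gives at most

$$\big[e^{-DL/4}(1+qe^{L/4})^W\big]^{l-1}\le e^{-(l-1)W/\tau}\le2^{-(l-1)}.$$

After summing over $l$, the total probability is at most $14\cdot25^d\cdot0.8^{30d}\le e^{-d}$. □

### D. Construction of lasting perturbations

We will build a random weight supported on strictly captured points. The next lemma converts second-moment estimates for such a weight into a bound on the distance to its support.

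*Lemma 6:* Let $Z(y)\ge0$ be a bounded, jointly measurable, stationary random field on $\mathbb R^d$ with mean 1. Let $G$ be the support of the measure $Z(y)\,dy$. With $\xi$ a standard Gaussian vector, put

$$K(v)=\mathbb E[Z(0)Z(v)],\qquad h(\sigma)=\ln\mathbb E K(\sqrt2\,\sigma\xi).$$

Then for any $\sigma_0>0$, with $\sigma_i=2^i\sigma_0$,

$$\mathbb E\operatorname{dist}(0,G)\le2\sum_{i\in\mathbb Z}\sigma_i\sqrt{h(\sigma_i)} .$$

*Proof:* Assume that the sum is finite, and fix $R>0$ and $\varepsilon\in(0,1)$. Let $g=\min\{\operatorname{dist}(\cdot,G),R\}$. Let $u_s$ be the convolution of $(1-\varepsilon)Z+\varepsilon$ with the Gaussian law of covariance $sI$. Evaluating all fields at the origin, put

$$\varphi(s)=\mathbb E[g\,u_s],\qquad \mathcal E(s)=\mathbb E[u_s\ln u_s].$$

Since $\mathbb Eu_s=1$, Jensen's inequality gives $0\le\mathcal E(\sigma^2)\le\ln\mathbb Eu_{\sigma^2}^2\le h(\sigma)$.

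For $s>0$, the field $u_s$ is at least $\varepsilon$, has bounded derivatives, and satisfies $\partial_su_s=\frac12\nabla^2u_s$. We may integrate by parts under the expectation: by stationarity we can first average over a large cube, whose boundary terms vanish in the limit. Hence

$$\varphi'=-\tfrac12\mathbb E\langle\nabla g,\nabla u_s\rangle,\qquad \mathcal E'=-\tfrac12\mathbb E\frac{|\nabla u_s|^2}{u_s}.$$

As $|\nabla g|\le1$ almost everywhere, the Cauchy–Schwarz inequality gives $(\varphi')^2\le-\mathcal E'/2$. Applying it again on $[\sigma^2,4\sigma^2]$ gives

$$|\varphi(4\sigma^2)-\varphi(\sigma^2)|\le\sqrt{3\sigma^2\mathcal E(\sigma^2)/2}\le2\sigma\sqrt{h(\sigma)} .$$

For almost every $v$, we have $g(0)Z(v)\le|v|Z(v)$. Thus $\varphi(s)\le\varepsilon R+\sqrt{sd}$. At the other end, $|\varphi(\sigma_i^2)-\mathbb Eg|\le R\,(e^{h(\sigma_i)}-1)^{1/2}$, which tends to 0 as $i\to\infty$. Sum the increments over $i$, and then let $\varepsilon\to0$ and $R\to\infty$. □

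*Lemma 7:* For every $T\in[0,\infty]$, we have $\mathbb E\Delta_p^+(T)\le C\Psi$.

*Proof:* Let $H=\lceil1200M\rceil$ and $\Lambda=e^H$.

Suppose first that $H>d$. Since $V\ge M/3$, we have $\Psi\ge c$. The location of the nearest target at time 1 is strictly captured forever, and its mean distance from 0 is at most $p^{-1/d}\le2$. This settles the case.

Now assume that $H\le d$, so that $d\ge1200$. By scaling, it suffices to obtain strict capture during $[e,e^{1+T}]$, at the price of a factor $e^{1/d}$. If $T<d/p$, put $m=\lceil(T+1)/H\rceil$. Otherwise $L=1$, and we let $m\ge1$ be arbitrary. In both cases

$$m(L-1)\le2d,\qquad U\triangleq\min\{d,(m+1)H\}\le CV.\tag{5}$$

For the first inequality, when $T<d/p$, use $T\le\tau d$ and $L-1\le\lambda\le d$. For the second, note that $V=d$ when $T\ge d$, while $(m+1)H\le T+1+2H\le C(\lambda+T)$ when $T<d$.

*Step 1: the events.* Epoch 0 is the time interval $(0,1]$, and epoch $l\ge1$ is $(\Lambda^{l-1},\Lambda^l]$. A *schedule* $s$ has $s_1=0$, and for $l\ge2$ has independent entries $s_l$ uniform on $\{(l-1)H,\dots,lH-1\}$.

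Fix $y$, and call $|z-y|^d$ the *level* of a point $z$. Let $A_0$ be the event that no rival of level at most 1 arrives in epoch 0. For $l\ge1$, let $A_l$ be the event that:

1) No rival of level at most $e^{-s_l}$ arrives during $(\Lambda^{l-1},e^{s_l+1}]$.
2) No rival of level at most $e^{-s_{l+1}}$ arrives during $(e^{s_l+1},\Lambda^l]$.
3) Exactly one target of level at most $e^{-s_l}$ arrives during $(e^{s_l},e^{s_l+1}]$, and its level lies in $(e^{-s_{l+1}-2},e^{-s_{l+1}-1}]$.

For a fixed schedule, $\mathbb P(A_0)\ge1/e$. The three conditions defining $A_l$ are independent, so

$$\mathbb P(A_l)\ge e^{-e}\cdot e^{-1}\cdot e^{-(e-1)}\,p\,(e-1)^2e^{-2}\,e^{s_l-s_{l+1}}\ge\frac p{600}\,e^{s_l-s_{l+1}}.$$

Suppose that $A_0,\dots,A_m$ all hold. Any time in $[e,\Lambda^m]$ lies in $[e^{s_l+1},e^{s_{l+1}+1}]$ for some $1\le l\le m$. At such a time, there is a target of level at most $e^{-s_{l+1}-1}$ and no rival of level at most $e^{-s_{l+1}}$. Thus $y$ is strictly captured throughout $[e,\Lambda^m]$, with a distance margin bounded below in terms of $m$, $H$ and $d$ only.

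*Step 2: the weights.* Define

$$W_l^s(y)=\frac{\mathbf 1_{A_l}}{\mathbb P(A_l)},\qquad Z_l(y)=\mathbb E_s\prod_{j=0}^lW_j^s(y),$$

where $\mathbb E_s$ averages over the schedule only. Each $Z_l$ is stationary with mean 1, and $W_l^s\le600\Lambda^2/p\le\Lambda^3$.

By condition 3, the data and $y$ allow at most one choice of $(s_2,\dots,s_{l+1})$. That choice has probability $H^{-l}$. Since $600/(pH)\le e^{L-1}/2$, inequality (5) gives

$$Z_l\le\Lambda^{l+1}\Big(\frac{600}{pH}\Big)^l\le e^{2d}\Lambda^{l+1}2^{-l}\qquad(l\le m).\tag{6}$$

Let $G_m$ be the support of $Z_m(y)\,dy$. Because of the margin in Step 1, every point of $G_m$ is strictly captured throughout $[e,\Lambda^m]$. We will apply Lemma 6 to $Z=Z_m$.

*Step 3: correlations.* Let $r_0=1$, and let $r_l=\Lambda^{-(l-1)/d}$ for $l\ge1$. The weight $W_l^s(y)$ depends only on the points of epoch $l$ in $B(y,r_l)$. Put $b=9\sqrt{H/d}$ and $w_l=|v|/(br_l)$.

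When nonempty, the intersection of $B(0,r_l)$ and $B(v,r_l)$ lies in a ball of radius $(r_l^2-|v|^2/4)^{1/2}$. The mean number $\mu_l$ of points of epoch $l$ in it therefore satisfies

$$\mu_l\le\Lambda\,e^{-d|v|^2/(8r_l^2)}\le\Lambda\,e^{-10Hw_l^2}.$$

Given that there are no such points, the weights at $0$ and $v$ are independent, and each has conditional mean at most $e^{\mu_l}$. So for any two schedules, whenever $w_l\ge1$,

$$\mathbb E[W_l^s(0)W_l^{s'}(v)]\le e^{\mu_l}+\Lambda^6\mu_l\le\exp(2\Lambda^6\mu_l)\le\exp(e^{-w_l^2}).\tag{7}$$

If $l\ge1$ and $w_l\ge1$, then $w_{l+1}^2\ge w_l^2+2/d$. Comparing with a geometric series, or simply counting terms, we find

$$\sum_{l\le m:\ w_l\ge1}e^{-w_l^2}\le Ue^{-|v|^2/b^2}.\tag{8}$$

The epochs are independent, so $K(v)=\mathbb E_{s,s'}\prod_l\mathbb E[W_l^s(0)W_l^{s'}(v)]$. From (7) and (8),

$$K(v)\le\exp\big(Ue^{-|v|^2/b^2}\big)\le e^d\qquad(|v|\ge b).\tag{9}$$

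Now let $br_{l+1}\le|v|<br_l$ with $l\ge1$, and put $j=\min\{l,m\}$. Apply (7) and (8) only to the epochs after $l$. The other epochs contribute $\mathbb E[Z_j(0)Z_j(v)]\le\sup Z_j$. By (6), $K(v)\le e^{3d}\Lambda^{l+1}2^{-l}$. This shell has volume at most $b^d\Lambda^{1-l}$, and $H\le d$. Summing over the shells gives

$$\int_{|v|<b}K(v)\,dv\le e^{5d}b^d.\tag{10}$$

*Step 4: summing over scales.* Write $\sigma=ab/\sqrt d$. The unit ball has Lebesgue volume at most $(2\pi e/d)^{d/2}$. The density of $\sqrt2\sigma\xi$ with respect to normalized volume is therefore at most $(2/(ab))^d$.

By (9) and (10), $e^{h(\sigma)}\le(2e^5/a)^d+e^d$. We also have $e^{h(\sigma)}\le\sup Z_m\le e^{3(m+1)H}$. Together these give

$$h(\sigma)\le CU\big(1+\ln^+(1/a)\big)\qquad(a>0).$$

For $a\ge e^8$, split the range of $|v|$ at $b$ and at $b\sqrt a$ to obtain

$$e^{h(\sigma)}\le(2e^5/a)^d+(2e/\sqrt a)^d+\exp(Ue^{-a}).$$

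Each of the first two terms is at most $a^{-d/4}\le a^{-4}$, so $h(\sigma)\le U(e^{-a}+2a^{-4})$. Summing over $a\in2^{\mathbb Z}$ in Lemma 6, and using (5), we conclude that

$$\mathbb E\operatorname{dist}(0,G_m)\le Cb\sqrt{U/d}\le C\sqrt{MV}/d=C\Psi .$$

This proves the lemma for $T<d/p$. For $T\ge d/p$, the bound holds for every $m$. The closed sets $G_m$ decrease, so by compactness $\operatorname{dist}(0,G_m)$ increases to $\operatorname{dist}(0,\bigcap_mG_m)$. Every point of the intersection is strictly captured at all times from $e$ onward. Monotone convergence completes the proof. □

### E. Asymptotic cost of perturbation

*Theorem 8:* There are absolute constants $c,C>0$ with the following property. Assume (A), let $\eta(x)=1/k$ for a real number $k$ with $2\le k\le d$, and fix $T\in[0,\infty]$. With $\Phi=\Phi(k,d,T)$ as in (1),

$$c\,\Phi\le\liminf_{n\to\infty}\mathbb E\delta_n(T)\le\limsup_{n\to\infty}\mathbb E\delta_n(T)\le C\,\Phi .$$

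If $T\ge150d$, and in particular if $T=\infty$, then moreover

$$\limsup_{n\to\infty}\mathbb P\big(\delta_n(T)\le c\,\Phi\big)\le e^{-d}.$$

*Proof:* Both $0.9/k$ and $1.1/k$ lie in $[1/(2d),0.55]$. For $p=1/k$, inspection of the three cases in (1) shows that $\Psi$ and $\Phi$ agree up to absolute factors. Multiplying $p$ by $0.9$ or $1.1$ changes $\lambda$, $\tau$ and $L$ by bounded factors. By Lemma 1, and since $\Psi\le\sqrt2$, it suffices to prove the corresponding bounds in the Poisson model.

Lemma 7 gives the upper bound.

If $T<150d$, then $M\le150(1+\lambda)$. Lemma 2, applied with horizon $\min\{T,d\}$, gives $\Delta_p(T)\ge c\Psi$ with probability at least $1/60$.

If $T\ge150d$, then $\Psi=\sqrt{M/d}$. Apply Lemma 5 with $\tau'=\min\{T/(150d),1/p\}$. Since $\tau/150\le\tau'\le\tau$, we have $\tau'\ln(e/(p\tau'))\ge M/150$. Hence $\Delta_p(T)>c\Psi$ with probability at least $1-e^{-d}$. □

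## IV. Consequences

The following statements assume (A), and take the limit in $n$ first.

*How long the original rate lasts.* Let $d\to\infty$ with $2\le k\le d$. By (1), the mean cost is $O((\ln k)/d)$ exactly when $T=O(\ln k)$. A perturbation of the order found in [1] can thus outlast growth of the training set by a factor $k^{O(1)}$, and no more.

*The gain over moving toward one target.* For $\ln k\le T\le d$, the expected-rank formula of Section II-A has order $T/d$. The optimal cost has order $\sqrt{T\ln k}/d$. For fixed $k$ and $T\ge d$, that formula gives a constant proportion of the neighbor distance, while the optimum has order $1/\sqrt d$.

*When permanent attacks are cheap.* Relabeling rivals as targets can only lower the cost. If $k>d$, comparison with the class probability $\max\{\eta,1/d\}$ therefore bounds the mean permanent cost below by an absolute constant. For $k\ge2$, it follows that the mean permanent cost tends to zero if and only if $d/k\to\infty$. At a single sample size, the formula of [1] requires only $d/\ln k\to\infty$.

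## V. Conclusion

For the Euclidean 1-NN classifier on locally uniform data, with target-class probability between $1/d$ and $1/2$, we have determined the order of the mean perturbation needed to outlast any given growth of the training set. High intrinsic dimensionality makes even permanent attacks small, but the rate is $\sqrt{k/d}$ in place of $(\ln k)/d$.

The constants have not been optimized, and the result is asymptotic in $n$. The last two cases of (1) involve growth exponential in $d$, so the first case is the one relevant to data sets of realistic size.

The construction uses the future of the training sequence, and for permanent attacks this is unavoidable. Consider a point near $x$, other than a sample point, that is chosen using only the first $n$ samples. It acquires a new nearest neighbor infinitely often, and each new neighbor is a rival with probability bounded away from zero.

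We have not treated curved or fractal supports, other similarity measures, or rules that vote among several neighbors. It also remains open whether $\sqrt{d/k}\,\delta_n(\infty)$ concentrates at a constant when $k$ and $d/k$ are both large.
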